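# Entanglement Entropy and the Sharp Generalization Bound for Entangled Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalization error of entangled kernel learning (EKL). For $n$ samples and $p$ outputs, Huusari and Kadri bounded it by a term of order $\sqrt{p/n}$. We determine the optimal distribution-free complexity term for their hypothesis class, including its leading constant, at every level of the risk. It does not grow with $p$, and it *decreases* with the entanglement of the predictor. For a predictor of norm $B$, entanglement entropy $S$ and training error $\hat R$, built on $m$ features, the term is $B^2(\log N-S)$ with $N=\min\{m,n,B^2/\hat R\}$, provided the rank is at most $N$. A general formula covers all ranks. The bound needs only a fourth moment of the labels and holds in infinite dimension. We prove a matching lower bound for every prescribed spectrum of rank at most $m/2$, and show that global optima of the EKL objective can attain it.

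## 1. Introduction

Operator-valued kernels extend kernel methods to problems with several outputs (Micchelli and Pontil, 2005). The most common ones are separable, treating inputs and outputs independently. Huusari and Kadri (2021) introduced entangled kernels, which couple the two, and the algorithm EKL for learning them. Their statistical guarantee is a Rademacher complexity bound and the generalization bound that follows from it.

That guarantee grows with the number of outputs and does not improve when the training error is small. It is also the same for entangled and unentangled predictors. This paper finds the optimal guarantee and the role that entanglement plays in it. Our contributions are the following.

- We prove a uniform generalization bound for EKL whose complexity term is an entropy of the singular values of the predictor (Theorem 3). It has no iterated logarithms and allows unbounded labels.
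- We show that the leading constant, one, is optimal for each sample size, risk level and spectrum (Theorem 5). The benefit of entanglement is therefore a property of the worst case itself.
- We give problems on which a globally optimal kernel, followed by ridge regression, attains the bound (Proposition 6).

Section 2 recalls EKL and entanglement entropy, Section 3 reviews earlier bounds, and Section 4 states the results. Section 5 concludes. The proofs are in the appendices.

### 1.1 Notation

The feature space $\mathcal K$ and the output space $\mathcal Y$ are separable real Hilbert spaces, of dimensions $m$ and $p$, possibly infinite. The feature map $\phi:\mathcal X\to\mathcal K$ is fixed and satisfies $\|\phi(x)\|^2\le\kappa$. We put $v=\phi(x)/\sqrt\kappa$, so that $\|v\|\le1$. The sample $(x_i,y_i)_{i=1}^n$ is i.i.d., and

$$R(f)=\mathbb E\|f(x)-y\|^2,\qquad \hat R(f)=\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|^2 .$$

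We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $A^+$ for the positive part of a self-adjoint operator. The letter $C$ denotes absolute constants, and $C_\varepsilon$ constants depending only on $\varepsilon$.

## 2. Background

### 2.1 Entangled Kernel Learning

EKL searches over kernels in Choi–Kraus form,

$$K(x,z)=\sum_i\mathbf M_i\phi(x)\phi(z)^*\mathbf M_i^*,\qquad \sum_i\|\mathbf M_i\|_F^2=1 .$$

Let $\mathbf G$ be the block kernel matrix and $\mathbf Y$ the $p\times n$ label matrix. The first step of EKL maximizes a convex combination of two centered alignments: that of the partial trace $\mathrm{tr}_p\mathbf G$ with $\mathbf Y^\top\mathbf Y$, and that of $\mathbf G$ with $\mathrm{vec}(\mathbf Y)\mathrm{vec}(\mathbf Y)^\top$. The second step is ridge regression with the learned kernel.

The hypothesis class $\mathcal H_\beta$ is the union, over these kernels, of the balls of radius $\beta$ in their reproducing kernel Hilbert spaces. Its elements are the functions $\sum_iu_i\mathbf M_i\phi(x)$ with $\|u\|\le\beta$. Hence

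$$\mathcal H_\beta=\{x\mapsto Wv:\ \|W\|_F\le B\},\qquad B=\beta\sqrt\kappa .$$

One inclusion is the Cauchy–Schwarz inequality. For the other, take a single Kraus operator proportional to $W$. We identify $f$ with $W$.

### 2.2 Entanglement Entropy

A nonzero $W$ defines a pure state $\mathrm{vec}(W)/\|W\|_F$ on $\mathcal K\otimes\mathcal Y$. We use the standard measure of its entanglement.

**Definition 1** (Spectrum and entanglement entropy). *The spectrum $a(f)=(a_1\ge a_2\ge\cdots)$ is the sequence of squared singular values of $W$. With $\rho_j=a_j/\|W\|_F^2$, the entanglement entropy is $S(f)=-\sum_j\rho_j\log\rho_j$.*

The entropy is zero for product states and at most $\log\min\{m,p\}$. It is at least the smallest entropy of a nonzero operator in the span of the $\mathbf M_i$. This minimum is zero for a separable kernel, whose Kraus operators can be taken of rank one. For an entangled kernel it can be as large as $\log\min\{m,p\}$.

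## 3. Known Generalization Bounds

### 3.1 The Rademacher Bound for EKL

Huusari and Kadri (2021, Section 5.2) bound the Rademacher complexity of $\mathcal H_\beta$ by $B\sqrt{p/n}$. They assume that $\|f(x)-y\|\le M$ for all $f\in\mathcal H_\beta$ and all possible $(x,y)$. The contraction inequality of Maurer (2016) then gives, with probability $1-\delta$,

$$R(f)\le\hat R(f)+4\sqrt2\,MB\sqrt{\frac pn}+3M^2\sqrt{\frac{\log(2/\delta)}{2n}} .\tag{1}$$

The last coefficient is printed there as $3M$, but the loss has range $[0,M^2]$. Applying the assumption to $\pm f$ shows that $B\le M$ when $\kappa=\sup\|\phi\|^2$.

The Rademacher complexity equals $\frac Bn\mathbb E\|\sum_i\boldsymbol\sigma_iv_i^*\|_F$, where the $\boldsymbol\sigma_i\in\{\pm1\}^p$ are uniform. For unit vectors $v_i$ this is at least $B\sqrt{p/(2n)}$, by the Khintchine–Kahane inequality (Latała and Oleszkiewicz, 1994). So a better estimate of that quantity cannot improve the order of (1).

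### 3.2 Bounds for Related Classes

The factor $\sqrt p$ is already known to be removable for the square loss. Tabaghi et al. (2019) obtain a dimension-free rate $n^{-1/2}$ on Hilbert–Schmidt balls with bounded data.

The closest results to ours are *optimistic* bounds, of the form

$$R-\hat R\le C\Big(\sqrt{\hat R\,\Gamma/n}+\Gamma/n\Big).$$

For one output, Srebro et al. (2010) give $\Gamma=B^2\log^3n+M^2\log(1/\delta)$. Reeve and Kabán (2020) extend their method to several outputs, again with a cubed logarithm. Sharp constants are known for Gaussian inputs (Zhou et al., 2021). For margin classification, Larsen and Schalburg (2025) prove a bound that is tight up to constants. Optimal rates for vector-valued ridge regression (Li et al., 2023) concern one estimator with a fixed kernel, and do not cover EKL.

Dimension-free matrix concentration (Hsu et al., 2011; Martinez-Taboada and Ramdas, 2026) controls the largest eigenvalue of a covariance error at the cost of one logarithm. The largest eigenvalue cannot distinguish predictors of equal norm, so we need to control all the eigenvalues. Tail bounds for interior eigenvalues are due to Gittens and Tropp (2011). The use of elementary symmetric polynomials and exterior algebra for such bounds is due to Huang (2018), and our Lemma 8 builds on that idea. We know of no earlier bound that identifies the dependence on $S(f)$.

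## 4. Sharp Generalization Bounds for EKL

We compare the two risks through the one-sided Poisson divergence

$$d(t,r)=r-t-t\log(r/t)\quad(0\le t<r),\qquad d(t,r)=0\quad(t\ge r).$$

It equals $r$ at $t=0$, and behaves like $(r-t)^2/(2r)$ as $t\uparrow r$.

**Definition 2** (Entropic complexity). *For a spectrum $a$ and a risk level $r>0$, let*

$$\mathcal E(a,r)=\sum_ja_j\log\Big(1+\frac{a_j}{\bar r}\Big),\qquad \bar r=\max\Big\{r,\frac{B^2}m\Big\}.$$

### 4.1 Upper Bound

In place of a uniform bound on the residuals we use $M_f^2=\mathbb E\|f(x)-y\|^4/R(f)$. Under the assumption of (1), $M_f\le M$.

**Theorem 3** (Entropy bound for EKL). *Assume that $\mathbb E\|y\|^4<\infty$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal H_\beta$ with $R(f)>0$ satisfies*

$$n\,d\big(\hat R(f),R(f)\big)\le(1+\varepsilon)\,\mathcal E\big(a(f),R(f)\big)+C_\varepsilon\Big(B^2+M_f^2\log\frac2\delta\Big).$$

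*One can take $C_\varepsilon=C\varepsilon^{-1}\log^2(2/\varepsilon)$.*

The proof is in Appendices A and B. Solving for the risk gives a statement in the form of (1).

**Corollary 4** (Explicit generalization bound). *Let $N_f=\min\{m,n,B^2/\hat R(f)\}$. On the event of Theorem 3, every nonzero $f\in\mathcal H_\beta$ satisfies*

$$R(f)\le\hat R(f)+\sqrt{\frac{2\hat R(f)\,\Gamma_f}n}+\frac{\Gamma_f}n,$$

*where*

$$\Gamma_f=(1+\varepsilon)B^2\sum_j\rho_j\log(1+N_f\rho_j)+C_\varepsilon\Big(B^2+M_f^2\log\frac2\delta\Big).$$

*If $\operatorname{rank}W\le N_f$, the sum may be replaced by $\log N_f-S(f)$. If $m<\infty$, it may always be replaced by $\log m-S(f)$.*

The sum is at most $\log(1+N_f)$, and $\hat R\log(1+B^2/\hat R)\le B^2$. So, up to an absolute constant, the corollary contains (1) with $p$ replaced by $1$. For small training error it gives a fast rate, with at most one logarithm. Entanglement reduces that logarithm, and removes it when $S(f)$ is within a constant of $\log m$.

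### 4.2 Lower Bounds

We always have $n\,d(t,r)\le nr$, and $\mathcal E(a,r)\le B^2$ when $r>a_1$. Apart from these two trivial limits, the complexity term cannot be lowered.

**Theorem 5** (Matching lower bound). *Let $n\ge1$ and $\varepsilon\in(0,1)$. Fix $a_1\ge\dots\ge a_s>0$ with $s\le\min\{p,m/2\}$ and $\sum_ja_j\le B^2$, and fix $0<r\le a_1$. There is a finitely supported distribution of $v$ in the unit ball of $\mathcal K$, with $y=0$, and a sample-dependent $f\in\mathcal H_\beta$, such that $a(f)=a$, $R(f)=r$ and*

$$\mathbb E\big[n\,d(\hat R(f),R(f))\big]\ge(1-\varepsilon)\min\{\mathcal E(a,r),nr\}-C_\varepsilon B^2 .$$

The proof is in Appendix C. Consider distributions with $\|y\|\le B$, so that $M_f\le2B$. Integrating Theorem 3 over $\delta$ gives the reverse inequality, with $1+\varepsilon$ and $+C_\varepsilon B^2$. Thus, for predictors of spectrum $a$ and risk $r$, the worst-case expected value of $n\,d(\hat R,R)$ is

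$$(1+o(1))\min\{\mathcal E(a,r),nr\}$$

as the ratio of this minimum to $B^2$ tends to infinity.

The confidence term is optimal up to a constant factor. Suppose $\log(1/\delta)\le n$. Take $f=0$, and let $\|y\|=M$ with probability $\log(1/\delta)/(2n)$ and $y=0$ otherwise. With probability at least $\delta$ all sampled labels vanish, and then $n\,d(\hat R,R)=\frac12M_f^2\log(1/\delta)$.

The extremal predictors are also compatible with the two steps of EKL.

**Proposition 6** (EKL can attain the bound). *Fix $0\le\alpha<\gamma<1$ and $\varepsilon\in(0,1)$, and let $p=\lfloor n^\alpha\rfloor$ and $m=\lfloor n^\gamma\rfloor$. There are noiseless problems on which the following holds with probability tending to one. For some global maximizer of the alignment objective, the ridge solution converges, as the ridge parameter tends to zero, to an $f\in\mathcal H_\beta$ with*

$$\hat R(f)=0,\qquad S(f)=\log p,\qquad R(f)\ge(1-\varepsilon)\frac{B^2(\log m-S(f))}n .$$

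The proof is in Appendix D.

## 5. Conclusion

The worst-case generalization gap of EKL is governed by $\mathcal E(a,r)$, with leading constant one. At a fixed norm, additional outputs cost nothing, and entanglement between features and outputs lowers the complexity. We have not optimized $C_\varepsilon$, and the best constant in the confidence term remains open. It is also open which global maximizer a particular gradient method selects in the setting of Proposition 6.

## Appendix A. Eigenvalues of the Covariance Error

In Appendices A and B we set $\eta=\varepsilon/25$ and $\Theta=2\log(2/\eta)$. Then $(1+\Theta)e^{-\Theta}\le\eta$ and $\eta(1+\Theta)\le1$.

The function $\psi(\theta)=\theta-1+e^{-\theta}$ is a convex increasing bijection of $[0,\infty)$. It satisfies

$$\theta^2\le(2+\theta)\psi(\theta),\qquad \psi(\theta)\le(1+\theta)\big(1-(1+\theta)e^{-\theta}\big).\tag{2}$$

These inequalities are rearrangements of $\tanh(\theta/2)\le\theta/2$ and $e^\theta\ge1+\theta+\theta^2/2$. For $\theta>0$ define

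$$\hat\Sigma=\sum_iv_iv_i^*,\qquad\Sigma=\mathbb E\hat\Sigma,\qquad Z=\Sigma-\hat\Sigma,\qquad X_\theta=\theta Z-(1+\eta^2)\psi(\theta)\Sigma .$$

Since $\|v_i\|\le1$, we have $\mathbb EZ^2\preceq\Sigma$ and $\operatorname{tr}\Sigma\le n$. Put $N_\theta=2n\psi(\theta)$. Let $\mu_k(A)$ be the $k$-th largest eigenvalue of $A^+$, taken to be zero beyond its rank.

The ratio $\psi(\theta)/\theta$ increases, so $X_\theta/\theta$ decreases in the operator order. Consequently

$$\mu_k(X_\theta)\le\frac\theta{\theta'}\mu_k(X_{\theta'})\le(1+\eta)\mu_k(X_{\theta'})\quad\text{if }\psi(\theta')\le\psi(\theta)\le(1+\eta)\psi(\theta').\tag{3}$$

We use the following consequence of Lieb's concavity theorem.

**Theorem 7** (Tropp, 2012, Lemma 3.4). *For finitely many independent bounded random symmetric matrices $Y_i$,*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$

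Let $s_k(A)$ be the $k$-th elementary symmetric polynomial of the eigenvalues of $A$.

**Lemma 8** (Tail of the $k$-th eigenvalue). *Let $\theta>0$ and $k\ge1$.*

*(a) If $m<\infty$, then $\mathbb E\,s_k(e^{X_\theta})\le s_k(e^{-\eta^2\psi(\theta)\Sigma})$.*

*(b) In any dimension, $\mathbb P(\mu_k(X_\theta)>t)\le\big[(t+N_\theta/k)e^{1-t}\big]^k$ for $t\ge1$.*

*Proof.* (a) Let $A^{[k]}$ be the restriction of $\sum_{l=1}^kI^{\otimes(l-1)}\otimes A\otimes I^{\otimes(k-l)}$ to antisymmetric tensors. It is linear in $A$. Its eigenvalues are the sums of $k$ eigenvalues of $A$ with distinct indices. Hence $\operatorname{tr}e^{A^{[k]}}=s_k(e^A)$.

Because $v_iv_i^*$ has rank at most one, $A_i=(v_iv_i^*)^{[k]}$ has its spectrum in $[0,1]$. Therefore

$$\log\mathbb Ee^{-\theta A_i}\preceq\mathbb Ee^{-\theta A_i}-I\preceq-(1-e^{-\theta})\,\mathbb EA_i .$$

Apply Theorem 7 to

$$X_\theta^{[k]}=\big(1-e^{-\theta}-\eta^2\psi(\theta)\big)\Sigma^{[k]}-\theta\sum_iA_i,$$

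and use the monotonicity of $\operatorname{tr}\exp$.

(b) Suppose first that $m<\infty$ and $\|v\|=1$. Then $\operatorname{tr}Z=0$, so $\operatorname{tr}X_\theta\ge-N_\theta$. Let $w=k/(N_\theta+kt)\in(0,1)$. Part (a) gives $\mathbb Es_j(e^{X_\theta})\le\binom mj$, and so

$$\mathbb E\det\big((1-w)I+we^{X_\theta}\big)=\sum_{j=0}^m(1-w)^{m-j}w^j\,\mathbb Es_j(e^{X_\theta})\le1 .$$

For real $\mu$,

$$\log(1-w+we^\mu)-w\mu\ge\max\{0,\ \log w+(1-w)\mu\}.$$

If $\mu_k(X_\theta)>t$, the logarithm of the determinant is thus at least

$$k\big(\log w+(1-w)t\big)-wN_\theta=k(\log w+t-1).$$

Markov's inequality gives the claim.

In general, let $\Pi$ be an orthogonal projection of finite rank. Apply the case just proved to the unit vectors $(\Pi v,\sqrt{1-\|\Pi v\|^2})$. The resulting operator has $\Pi X_\theta\Pi$ as a compression, so by interlacing the bound holds for $\mu_k(\Pi X_\theta\Pi)$. Now let $\Pi\uparrow I$. Since $X_\theta$ is compact, these eigenvalues increase to $\mu_k(X_\theta)$. ∎

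**Lemma 9** (All eigenvalues at all scales). *With probability at least $4/5$, for all $0<\theta\le\Theta$ and $k\ge1$,*

$$\mu_k(X_\theta)\le(1+\eta)^2\log_+\frac{\min\{N_\theta,m\}}k+C\Theta .$$

*Proof.* We exclude four events, each of probability at most $1/20$.

*The bound with $N_\theta$.* By Markov's inequality we may assume that $\|Z\|_F^2\le20n$. If $N_\theta<k$, then (2) gives

$$\mu_k(X_\theta)\le\theta\|Z\|_F/\sqrt k\le\sqrt{10(2+\Theta)}.$$

For $N_\theta\ge k$ we use a separate grid for each $k$. For integers $l\ge0$, let $x_l=(1+\eta)^l$ and define $\theta_{k,l}$ by $N_{\theta_{k,l}}=kx_l$. Choose $\tau\in[1,C\Theta]$ such that $b:=(2+\tau)e^{1-\tau}\le\eta^2/120$.

With $t=(1+\eta)\log x_l+\tau$ we have $t+x_l\le(2+\tau)x_l$. Lemma 8(b) gives

$$\mathbb P\big(\mu_k(X_{\theta_{k,l}})>(1+\eta)\log x_l+\tau\big)\le(b\,x_l^{-\eta})^k .$$

The sum over $k$ and $l$ is at most $2b\sum_lx_l^{-\eta}\le6b/\eta^2\le1/20$. Inequality (3) extends the bound from the grid to all $\theta$ with $N_\theta\ge k$.

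*The bound with $m<\infty$.* Only $k\le m$ matters. Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\Sigma$, and let $P_j$ project onto the eigenvectors of indices $j,\dots,m$. Since $\mathbb E\|ZP_j\|_F^2\le m\sigma_j$, we may assume that $\|ZP_j\|_F^2\le20m^2\sigma_j$ for all $j$.

For $l\in\mathbb Z$ define $\theta_l$ by $\psi(\theta_l)=(1+\eta)^l$. Let $\Pi_l$ project onto the eigenvectors with $\psi(\theta_l)\sigma_j>m^{-2}$. It commutes with $\Sigma$, and $\|Z-\Pi_lZ\Pi_l\|\le2\|Z(I-\Pi_l)\|_F$. For $\theta_l\le\Theta$, it follows from (2) that

$$\mu_k(X_{\theta_l})\le\mu_k(\Pi_lX_{\theta_l}\Pi_l)+2\sqrt{20(2+\Theta)} .\tag{4}$$

Put $m_l=\operatorname{tr}\big(\Pi_le^{-\eta^2\psi(\theta_l)\Sigma}\big)\le m$. Consider the contribution of one eigenvalue $\sigma_j$ to $\sum_lm_l$. At most $1+4\eta^{-1}\log m$ indices $l$ have $m^{-2}<\psi(\theta_l)\sigma_j\le1$. The larger indices contribute at most $2\eta^{-3}$ in total, by $e^{-x}\le1/x$. Thus

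$$\sum_lm_l\le mL,\qquad L=4\eta^{-3}\log(em).$$

Apply Lemma 8(a) to the vectors $\Pi_lv_i$ in the range of $\Pi_l$, and use $s_k(A)\le(\operatorname{tr}A)^k/k!$ for $A\succeq0$. For $t_k=\log(m/k)+k^{-1}\log L+5$ we obtain

$$\sum_l\mathbb P\big(\mu_k(\Pi_lX_{\theta_l}\Pi_l)>t_k\big)\le e^{-kt_k}\sum_l\frac{m_l^k}{k!}\le e^{-kt_k}L\Big(\frac{em}k\Big)^k=e^{-4k}.$$

The sum over $k$ is below $1/20$.

Finally, $\log\log(em)\le\eta\log(em)+\log(1/\eta)$ and $k^{-1}\log m\le\log(m/k)+1$. Hence $t_k\le(1+\eta)\log(m/k)+C\Theta$, and (4) and (3) complete the proof. ∎

To handle the labels we will subtract a fixed predictor. The next lemma shows that this costs no logarithm, whatever its spectrum.

**Lemma 10** (A fixed operator). *Let $W_0$ be deterministic with $\|W_0\|_F\le B$. With probability at least $9/10$, for all $0<\theta\le\Theta$,*

$$\operatorname{tr}(W_0X_\theta^+W_0^*)\le C\Theta B^2.$$

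*Proof.* Let $c=(1+\eta^2)\psi(\theta)$, and let $u$ be a unit eigenvector of $X_\theta$ with eigenvalue $\mu>0$. Then $(\mu I+c\Sigma)u=\theta Zu$, so

$$u=\frac\theta c\int_0^\infty e^{-\mu t/c}e^{-t\Sigma}Zu\,dt .$$

The Cauchy–Schwarz inequality gives

$$\mu\|W_0u\|^2\le\frac{\theta^2}{2c}\int_0^\infty\|W_0e^{-t\Sigma}Zu\|^2dt.$$

Summing over orthonormal eigenvectors and using (2),

$$\operatorname{tr}(W_0X_\theta^+W_0^*)\le\frac{2+\Theta}2\int_0^\infty\|W_0e^{-t\Sigma}Z\|_F^2\,dt .$$

The integral does not depend on $\theta$. Its mean is at most $\int_0^\infty\operatorname{tr}(W_0\Sigma e^{-2t\Sigma}W_0^*)\,dt\le B^2/2$. Apply Markov's inequality. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

We first obtain a bound with probability $1/2$, and then raise the confidence. For the second step we use a standard concentration inequality.

**Theorem 11** (Efron–Stein inequality; Boucheron et al., 2003). *Let $T$ be a square-integrable function of independent variables $z_1,\dots,z_n$. Let $T^{(i)}$ be its value when $z_i$ is replaced by an independent copy $z_i'$. Suppose that $\sum_i\mathbb E[(T-T^{(i)})_+^2\mid z_1,\dots,z_n]\le1$ almost surely. Then $\operatorname{Var}T\le1$, and $\mathbb P(T>\mathbb ET+t)\le e^{-t^2/4}$ for $t>0$.*

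**Lemma 12** (Raising the confidence). *Let $z_1,\dots,z_n$ be i.i.d. Consider countably many deterministic pairs $(g,\pi)$, where $g\ge0$, $0<\mathbb Eg^2<\infty$ and $\pi\in\mathbb R$. Suppose that, with probability at least $1/2$, all pairs satisfy $\sum_i(\mathbb Eg-g(z_i))\le\pi$. Then, with probability at least $1-\delta$, all pairs satisfy*

$$\sum_i(\mathbb Eg-g(z_i))\le\pi+\big(1+2\sqrt{\log(1/\delta)}\big)\sqrt{n\mathbb Eg^2}.$$

*Proof.* By continuity of measure it suffices to treat a finite family. Let

$$T=\max_{(g,\pi)}\frac{\sum_i(\mathbb Eg-g(z_i))-\pi}{\sqrt{n\mathbb Eg^2}}.$$

If $g$ attains the maximum, then $T-T^{(i)}\le g(z_i')/\sqrt{n\mathbb Eg^2}$. So Theorem 11 applies. From $\mathbb P(T\le0)\ge1/2$ and $\operatorname{Var}T\le1$, Cantelli's inequality gives $\mathbb ET\le1$. The tail bound finishes the proof. ∎

### Proof of Theorem 3

*Step 1: the labels.* The risk is convex and continuous, so it has a minimizer $W_0$ on the weakly compact ball $\|W\|_F\le B$. Put $\xi=y-W_0v$ and

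$$U=\sum_i\big(\mathbb E\|\xi\|^2-\|\xi_i\|^2\big),\qquad V=\sum_i\big(\xi_iv_i^*-\mathbb E\,\xi v^*\big).$$

Each of the inequalities $U^2\le10n\mathbb E\|\xi\|^4$ and $\|V\|_F^2\le10n\mathbb E\|\xi\|^2$ fails with probability at most $1/10$. With probability at least $1/2$, both hold together with the conclusions of Lemmas 9 and 10. We work on this event in Steps 1 and 2.

Take $f=W$ with $R=R(f)>0$. Write $\hat R=\hat R(f)$, $\mathcal E=\mathcal E(a(f),R)$ and $\Delta=W-W_0$. Optimality of $W_0$ gives $\mathbb E\langle\xi,\Delta v\rangle\le0$, and hence

$$\mathbb E\|\xi\|^2+\tfrac1n\operatorname{tr}(\Delta\Sigma\Delta^*)\le R .\tag{5}$$

Since $\xi=\Delta v-(Wv-y)$ and $\|\Delta v\|\le2B$, we also have $\mathbb E\|\xi\|^4\le(32B^2+8M_f^2)R$. Expanding the square loss,

$$n(R-\hat R)=\operatorname{tr}(\Delta Z\Delta^*)+U+2\langle\Delta,V\rangle_F\le\operatorname{tr}(\Delta Z\Delta^*)+C\sqrt{nR(B^2+M_f^2)} .\tag{6}$$

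*Step 2: the quadratic term.* Let $0<\theta\le\Theta$ and $\psi=\psi(\theta)$. By (5) and $X_\theta\preceq X_\theta^+$,

$$\theta\operatorname{tr}(\Delta Z\Delta^*)\le(1+\eta^2)n\psi R+(1+\eta)\operatorname{tr}(WX_\theta^+W^*)+(1+\eta^{-1})\operatorname{tr}(W_0X_\theta^+W_0^*).\tag{7}$$

Let $N=\min\{N_\theta,m\}$. Von Neumann's trace inequality and Lemma 9 give

$$\operatorname{tr}(WX_\theta^+W^*)\le\sum_ka_k\mu_k(X_\theta)\le(1+\eta)^2\sum_{k\le N}a_k\log\frac Nk+C\Theta B^2 .$$

We apply the elementary inequality $at\le a\log(a/\lambda)+\lambda e^t$ with

$$t=\frac{\log(N/k)}{1+\eta},\qquad \lambda=\eta^3\max\{R,B^2/m\}.$$

Note that $\sum_{k\le N}(N/k)^{1/(1+\eta)}\le2N/\eta$ and $\lambda N\le\eta^3(2n\psi R+B^2)$. This yields

$$\operatorname{tr}(WX_\theta^+W^*)\le(1+\eta)^3\big(\mathcal E+4\eta^2n\psi R\big)+C\Theta B^2 .$$

Combine this with (6), (7) and Lemma 10, and use $(1+\eta)^4\le1+5\eta\le5/4$. For all such $f$ and $\theta$,

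$$\theta n(R-\hat R)\le(1+6\eta^2)n\psi R+(1+5\eta)\mathcal E+\frac{C\Theta B^2}\eta+C\theta\sqrt{nR\Lambda},\tag{8}$$

where $\Lambda=B^2+M_f^2$.

*Step 3: the confidence.* The right side of (8) is deterministic. Divide by $\theta$, and apply Lemma 12 to a countable dense set of pairs $(f,\theta)$, with $g=\|f(x)-y\|^2$. Here $\mathbb Eg^2=RM_f^2$. With probability at least $1-\delta$, inequality (8) then holds on this set, with a larger $C$ and with

$$\Lambda=B^2+M_f^2\log(2/\delta).$$

Both sides are continuous in $(W,\theta)$ where $R>0$, so it holds for all pairs.

*Step 4: the choice of $\theta$.* We may assume that $\hat R<R$. Put $H=n\,d(\hat R,R)$ and $\theta=\min\{\log(R/\hat R),\Theta\}$. Consider

$$\theta n(R-\hat R)-n\psi R=n\big[(1-e^{-\theta})R-\theta\hat R\big].$$

If $\theta=\log(R/\hat R)$, this equals $H$. Otherwise it is at least

$$nR\big(1-(1+\Theta)e^{-\Theta}\big)\ge(1-\eta)H.$$

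In both cases $\hat R\le e^{-\theta}R$, so $H\ge nR(1-(1+\theta)e^{-\theta})$. By (2),

$$n\psi R\le(1+\Theta)H\le H/\eta,\qquad\theta^2nR\le(2+\Theta)^2H .$$

In particular, the last term of (8) is at most $\eta H+C\Theta^2\Lambda/\eta$. Thus (8) gives

$$(1-8\eta)H\le(1+5\eta)\mathcal E+C\Theta^2\Lambda/\eta .$$

Since $(1+5\eta)/(1-8\eta)\le1+\varepsilon$, the theorem follows. ∎

### Proof of Corollary 4

Take $C_\varepsilon\ge1$. If $R\le\max\{\hat R,B^2/n\}$, there is nothing to prove. Otherwise $\max\{R,B^2/m\}\ge B^2/N_f$. Since $a_j\le B^2\rho_j$, Theorem 3 gives $d(\hat R,R)\le\Gamma_f/n$.

For $\hat R=0$ this is the claim. For $\hat R>0$, put $u=\sqrt{2\Gamma_f/(n\hat R)}$. From $\log(1+u+u^2/2)\le u$ we get

$$d\big(\hat R,\hat R(1+u+u^2/2)\big)\ge\hat Ru^2/2=\Gamma_f/n .$$

As $d(\hat R,\cdot)$ is strictly increasing above $\hat R$, we conclude that $R\le\hat R(1+u+u^2/2)$, which is the claim.

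The last two assertions follow, after enlarging $C_\varepsilon$, from

$$\sum_j\rho_j\log(1+N\rho_j)=\log N-S(f)+\sum_{j:\rho_j>0}\rho_j\log\Big(1+\frac1{N\rho_j}\Big)\le\log N-S(f)+\frac{\operatorname{rank}W}N,$$

applied with $N=N_f$ or $N=m$. ∎

## Appendix C. Proof of Theorem 5

The construction refines the classical coupon-collector example. Each large singular value receives its own group of atoms.

Let $h(\tau)=d(\tau,1)$. For $x\in[0,1]$ we have $h(1-x)=\sum_{k\ge2}x^k/(k(k-1))$, and the coefficients sum to one. Hence, for $c,x\in[0,1]$,

$$h(1-x)\le x^2,\qquad h(1-cx)\ge h(1-c)\,h(1-x).\tag{9}$$

The second inequality is Chebyshev's association inequality for the nonincreasing sequences $c^k$ and $x^k$.

*Parameters.* Choose $\eta\in(0,1/4]$ with $(1-\eta)^3h(2\eta)\ge1-\varepsilon$. Choose $A\ge\max\{8,1/\eta\}$ with $\exp(-A^\eta/(4e))\le\eta$. Put

$$J=\{j:a_j\ge A\bar r\},\quad L_j=\log\frac{a_j}{\bar r},\quad\Gamma=\sum_{j\in J}a_jL_j,\quad T=(1-\eta)^3\min\{\Gamma,nr\}.$$

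Then $\Gamma\ge\mathcal E(a,r)-B^2\log(1+A)$.

If $T<4B^2/\eta^3$, the asserted lower bound is negative for a suitable $C_\varepsilon$. In that case take any $W$ of spectrum $a$. Let $v$ be its top right singular vector with probability $r/a_1$, and zero otherwise.

From now on assume $T\ge4B^2/\eta^3$, and define $\tau\in(0,1)$ by $nr\,h(\tau)=T$.

*The distribution.* For each $j\in J$ take a group of $m_j=\lfloor a_j/(2\bar r)\rfloor$ unit vectors, with all vectors in all groups mutually orthogonal. Give each vector of group $j$ probability $q_j=rL_j/\Gamma$. This uses at most $m/2$ dimensions and total mass at most $1/2$. The remaining mass goes to $v=0$. We have

$$\sum_{j\in J}a_jq_j=r,\qquad q_j\le r/a_j\le\eta .$$

*The predictor.* For $j\in J$, let $\omega_j$ be a least frequently sampled vector of group $j$, and let $n_j$ be its count. For $j\notin J$, take orthonormal vectors $\omega_j$ orthogonal to all groups, which is possible because $s\le m/2$. With orthonormal $g_j\in\mathcal Y$, set

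$$W=\sum_j\sqrt{a_j}\,g_j\omega_j^*.$$

Then $a(f)=a$, $R(f)=r$ and $n\hat R(f)=\sum_{j\in J}a_jn_j$.

*The smallest counts.* Fix $j\in J$. Let $Y\sim\mathrm{Bin}(n,q_j)$ and $t_j=\tau nq_j+\sqrt{nq_j/\eta}$. Comparing second derivatives in $\tau$ gives

$$\mathrm{KL}\big(\mathrm{Bin}(n,\tau q_j)\,\|\,\mathrm{Bin}(n,q_j)\big)\le\frac{nq_jh(\tau)}{1-q_j}\le(1-\eta)^2L_j .$$

By Chebyshev's inequality, $\mathrm{Bin}(n,\tau q_j)$ gives mass at least $1-\eta$ to $[0,t_j]$. The data-processing bound $P'(E)\log(1/P(E))\le\mathrm{KL}(P'\|P)+\log2$ therefore yields

$$\mathbb P(Y\le t_j)\ge e^{-(1-\eta)L_j-1}.$$

Since $m_j-1\ge e^{L_j}/4$, the choice of $A$ gives $\mathbb P(Y>t_j)^{m_j-1}\le\eta$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\mathbb P(n_j>t)\le\mathbb P(Y>t)^{m_j}$ for all $t$. Integrating over $t\ge t_j$,

$$\mathbb En_j\le t_j+\eta\,\mathbb E(Y-t_j)_+\le\big(\tau+\eta(1-\tau)\big)nq_j+2\sqrt{nq_j/\eta}.$$

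*The training error.* Sum with weights $a_j$ and use the Cauchy–Schwarz inequality:

$$n\,\mathbb E\hat R(f)\le\big(\tau+\eta(1-\tau)\big)nr+2B\sqrt{nr/\eta}.$$

By (9), $(1-\tau)nr\ge\sqrt{Tnr}\ge2B\eta^{-3/2}\sqrt{nr}$. Hence

$$\mathbb E\hat R(f)/r\le1-(1-2\eta)(1-\tau).$$

The function $d(\cdot,r)$ is convex and nonincreasing. Jensen's inequality and (9) now give

$$\mathbb E\big[n\,d(\hat R(f),r)\big]\ge nr\,h(2\eta)h(\tau)=h(2\eta)T\ge(1-\varepsilon)\min\{\Gamma,nr\}.$$

The lower bound on $\Gamma$ completes the proof. ∎

## Appendix D. Proof of Proposition 6

Let $(e_l)$ and $(g_j)$ be the standard bases of $\mathbb R^m$ and $\mathbb R^p$. Put $\zeta=\sqrt{\varepsilon/2}$ and $q=(1-\zeta^2)\log(m/p)/n$. Let $v=e_l$ with probability $q$ for each $l\ge2$, and $v=e_1$ otherwise. This is a distribution for large $n$, since $mq\to0$. The labels are

$$y=\zeta Bp^{-1/2}\langle e_1,v\rangle\, g_1.$$

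The number of unsampled vectors among $e_2,\dots,e_m$ has mean $(m-1)(1-q)^n\sim p\,(m/p)^{\zeta^2}$. Its variance is at most its mean, by negative correlation. So, with probability tending to one, there are $p$ unsampled vectors $e_{l_1},\dots,e_{l_p}$, and both label values occur in the sample.

Set $\omega_1=\zeta e_1+\sqrt{1-\zeta^2}\,e_{l_1}$, $\omega_j=e_{l_j}$ for $j\ge2$, and $W=Bp^{-1/2}\sum_jg_j\omega_j^\top$. The $\omega_j$ are orthonormal, so $\|W\|_F=B$ and $S(f)=\log p$. Moreover $\hat R(f)=0$, and

$$R(f)=\frac{p-\zeta^2}p\,qB^2\ge(1-\varepsilon)\frac{B^2\log(m/p)}n .$$

Take $\mathbf M_1=W/B$, with all other Kraus operators zero. Since $f$ interpolates the sample, $\mathbf G$ is a positive multiple of $\mathrm{vec}(\mathbf Y)\mathrm{vec}(\mathbf Y)^\top$, and $\mathrm{tr}_p\mathbf G$ is a positive multiple of $\mathbf Y^\top\mathbf Y$. Both remain nonzero after centering, because two label values occur. Both alignments therefore equal their maximum value, one.

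With this kernel, ridge regression with parameter $\lambda$ returns $f\cdot\operatorname{tr}\mathbf G/(\lambda+\operatorname{tr}\mathbf G)$, which tends to $f$ as $\lambda\to0$. ∎

## References

S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 31, 2003.

A. Gittens and J. A. Tropp. Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513, 2011.

D. Hsu, S. M. Kakade and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

D. Huang. A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices. arXiv:1808.05550, 2018.

R. Huusari and H. Kadri. Entangled kernels – beyond separability. *Journal of Machine Learning Research*, 22, 2021.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

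K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 1994.

Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. arXiv:2312.07186, 2023.

D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

C. A. Micchelli and M. Pontil. On learning vector-valued functions. *Neural Computation*, 17, 2005.

H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

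P. Tabaghi, M. de Hoop and I. Dokmanić. Learning Schatten–von Neumann operators. arXiv:1901.10076, 2019.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

L. Zhou, F. Koehler, D. J. Sutherland and N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470, 2021.
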